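# The Noise Threshold of Deterministic Convex Optimization

Claude

*Autonomous unpublished manuscript*

### How Accurate an Inexact Oracle Must Be, up to Logarithmic Factors

**Abstract** Suppose a convex function on $\mathbb R^d$ is observed only through approximate values with a known error bound, as when it is computed by quasi-Monte Carlo (QMC) or quadrature. How large can the error be if an $\epsilon$-minimizer is to be found with polynomially many oracle calls? For randomized methods on $G$-Lipschitz functions with a minimizer within distance $R$, the answer is known to be $\max\{\epsilon/d,\ \epsilon^2/(GR\sqrt d)\}$, up to logarithmic factors. We show that for deterministic methods it is $\max\{\epsilon/d^2,\ \epsilon^3/(dG^2R^2)\}$, again up to logarithmic factors, when $d$ and $GR/\epsilon$ are large. Thus the admissible ratio of error to $\epsilon$ is squared when randomness is removed. We obtain the corresponding thresholds for smooth convex and smooth strongly convex functions. The main algorithm tolerates error $\epsilon/(640000d^2)$ on every bounded continuous convex function over a known convex body. The lower bound covers all deterministic methods, including those that vary the oracle effort adaptively. It also shows that error $\epsilon/d$ forces $\exp(\Omega(\sqrt d))$ calls when $GR/\epsilon\ge\sqrt d$. Only oracle effort is counted, and total effort is determined only to within a factor $d^3$ and logarithms.

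**Keywords** Inexact Oracle · Derivative-Free Optimization · Oracle Complexity · Derandomization

## 1 INTRODUCTION

We study the problem

$$\underset{\mathbf x\in\mathbb R^d}{\text{minimize}}\ f(\mathbf x),\tag{P}$$

where $f$ is convex and cannot be evaluated exactly. For a point $\mathbf x$ and an integer *effort* $n\ge1$, an inexact oracle returns a number $f(n;\mathbf x)$ with

$$|f(n;\mathbf x)-f(\mathbf x)|\le\sigma n^{-\alpha}.\tag{FE}$$

The constants $\sigma,\alpha>0$ are known. Nothing else is assumed about $f(n;\cdot)$. In particular, it need not be convex or continuous.

This is the oracle of Hashemi, Pasupathy, and Taaffe [9], with a known constant in place of their scaling function. Their setting differs from ordinary stochastic optimization in that both the error bound and the algorithm are deterministic. Their Adaptive Sampling Gradient Method (ASGM) is built around one question: how much effort is just enough at each call? They answer it for gradient search by balancing the error of a finite-difference gradient against its norm.

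We ask the same question of *all* deterministic methods. With exponentially many calls, exhaustive search succeeds once the error is a small multiple of $\epsilon$. The question therefore concerns methods that make a moderate number of calls. We answer it up to logarithmic factors, and the answer differs polynomially from the one for randomized methods.

### 1.1 Terminology, Notation, and Convention

The *tolerance* of a call is its error bound $\sigma n^{-\alpha}$. The *work* of a run is the sum of the efforts of its calls. A *deterministic method* chooses each pair $(n,\mathbf x)$, its stopping time, and its output as functions of the earlier replies. It *solves* a function class to accuracy $\epsilon$ if it stops at a point with $f(\mathbf x)-f^*\le\epsilon$ for every $f$ in the class and every oracle obeying (FE). Here $f^*:=\min f$. The method may know all parameters of the class.

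Vectors are bold, norms are Euclidean, and $\mathcal B(\mathbf x;r)$ is a closed ball. Logarithms are natural unless marked. Constants hidden by $\mathcal O$ and $\Omega$ are absolute.

We consider three classes. Each consists of convex functions on $\mathbb R^d$ that have a minimizer $\mathbf x^*\in\mathcal B(\mathbf 0;R)$.

1. $\mathcal F_G^{0,0}$ contains those that are $G$-Lipschitz.
2. $\mathcal F_L^{1,1}$ contains those with an $L$-Lipschitz gradient.
3. $\mathcal S_{\lambda,L}^{1,1}$ contains the $\lambda$-strongly convex members of $\mathcal F_L^{1,1}$.

Table 1 assigns a number $\chi$ to each class and accuracy $\epsilon$. Up to a logarithm, $\chi$ is the usual iteration bound of the exact (sub)gradient method. We set

$$\boxed{\ \delta^*:=\frac{\epsilon}{d\,\min\{d,\chi\}}\ }\tag{1}$$

### 1.2 Related Literature

The known sharp results on bounded evaluation error concern randomized methods. Belloni, Liang, Narayanan, and Rakhlin [4] showed that simulated annealing tolerates error of order $\epsilon/d$. Singer and Vondrák [18] proved information-theoretic lower bounds. Risteski and Li [17] then determined the threshold for Lipschitz functions and polynomially many calls. In our notation it is $\epsilon/\sqrt{d\min\{d,\chi\}}$, up to logarithmic factors. Admissible noise levels under higher smoothness are studied in [12].

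Deterministic methods that use only function values go back to Nemirovsky and Yudin [13]; see also [1, 8, 16]. They show that polynomially many calls suffice when the values are accurate enough. We know of no earlier determination of the accuracy that such methods need. Lee, Sidford, and Vempala [11] obtain approximate subgradients from inexact values by differencing near a *random* point. Our Section 3 is a deterministic substitute for that step. The error bounds that we use for finite differences of smooth functions are standard [5].

Oracles whose accuracy has a price are studied in [9, 22], and recently in [14] for gradients and in [19] for function values.

We borrow several ideas.

- A convex function is differentiable wherever a paraboloid touches it from above. This principle underlies the differentiability results of Borwein and Preiss [6].
- Our outer loop is the inscribed ellipsoid method of Tarasov, Khachiyan, and Erlikh [20], used with shallow cuts.
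- Our lower bound follows the strategy of Bárány and Füredi [3] for volume computation: give the replies of a round object, then build a different object with the same replies. Nearly orthogonal hidden directions also appear in [17, 18].
- The smooth interpolant in Section 5 is of the kind used in [7, 21].

### 1.3 Summary of the Proposed Algorithm and Main Results

Finite differences can mislead near a kink of $f$, and a deterministic method cannot avoid kinks by chance. The *Ascent-and-Cut Method* (ACM) avoids them by moving uphill. It increases $f$ minus a paraboloid until no small step helps. At that point the gradient of the paraboloid approximates every subgradient of $f$, and ACM uses it as a cutting plane. The steps point toward the contact points of the largest ellipsoid inside the current search region. This choice limits the loss to $d^2$, even when the region is far from symmetric.

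**Table 1** The deterministic noise threshold $\delta^*$. The necessity statement holds up to a factor $\mathcal O(\log^2(N+2))$ for methods making $N$ calls, under the conditions in item 2 below.

| Class | $\chi$ | $\delta^*$ |
|---|---|---|
| $\mathcal F_G^{0,0}$ | $G^2R^2/\epsilon^2$ | $\max\left\{\frac{\epsilon}{d^2},\ \frac{\epsilon^3}{dG^2R^2}\right\}$ |
| $\mathcal F_L^{1,1}$ | $LR^2/\epsilon$ | $\max\left\{\frac{\epsilon}{d^2},\ \frac{\epsilon^2}{dLR^2}\right\}$ |
| $\mathcal S_{\lambda,L}^{1,1}$ | $\min\{LR^2/\epsilon,\ L/\lambda\}$ | $\max\left\{\frac{\epsilon}{d^2},\ \frac{\epsilon^2}{dLR^2},\ \frac{\lambda\epsilon}{dL}\right\}$ |

For each of the three classes we prove the following.

1. **Sufficiency (Theorems 1 and 2).** If $\chi\ge1$, a deterministic method solves the class using tolerance $10^{-6}\delta^*$. It makes $\mathcal O(d^4)$ calls, up to logarithmic factors.
2. **Necessity (Theorem 3).** Suppose $\chi\ge512$ and $N+2\le e^{d/512}$. Every deterministic method that solves the class with at most $N$ calls must, on some instance, make more than $d/4$ calls with tolerance below $2^{14}\log^2(N+2)\,\delta^*$.
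3. **Work (Theorem 4).** Suppose $\chi\ge512$, $\delta^*\le\sigma$, and $d$ is large in terms of $\alpha$. Then the least worst-case work of a deterministic method lies between $d(\sigma/\delta^*)^{1/\alpha}$ and $d^4(\sigma/\delta^*)^{1/\alpha}$, up to logarithms and constants depending on $\alpha$. No limit on the number of calls is imposed here.

### 1.4 Paper Organization

Section 2 describes two sources of oracles obeying (FE). Section 3 constructs the subgradient approximator. Section 4 presents ACM and the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Motivating Contexts

If $f(n;\cdot)$ is itself convex, one can simply minimize it, and tolerance of order $\epsilon$ suffices. Our results concern problems in which convexity appears only after integration.

### 2.1 Maximizing a Probability

Let $U$ be uniform on $[0,1]^q$, let $\mathcal C\subset\mathbb R^{d+q}$ be convex, and put $P(\mathbf x):=\mathbb P\{(\mathbf x,U)\in\mathcal C\}$. The function $f:=-\log P$ is convex by Prékopa's theorem [15].

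Counting the points of a regular grid with at most $n$ nodes approximates $P$ uniformly. The error is at most $n^{-1/q}$ times a constant depending on $q$. On a region where $P$ has a known positive lower bound, truncating at that bound and taking logarithms gives (FE) with $\alpha=1/q$. This approximator is piecewise constant, so its own derivatives carry no information.

### 2.2 Integrands That Are Irregular in the Decision Variable

Let $f(\mathbf x)=\int_0^1h(\mathbf x,\xi)\,d\xi$ be convex, and assume only that each $h(\mathbf x,\cdot)$ is $4\sigma$-Lipschitz. The midpoint rule satisfies (FE) with $\alpha=1$.

No deterministic choice of nodes guarantees more. For any $n$ nodes, the distance to the nearest node is $1$-Lipschitz, vanishes at the nodes, and has integral at least $1/(4n)$. Hence an integrand equal to $c$ at all nodes can have any integral within $\sigma/n$ of $c$, separately at each $\mathbf x$. The errors used in Section 5 can therefore occur in this context.

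## 3 The Subgradient Approximator

Throughout Sections 3 and 4, one effort $n$ is used at every call. We write $\hat f:=f(n;\cdot)$ and let $\delta$ be an upper bound on its tolerance.

---

**Algorithm 1** Ascent

**Inputs:** a base point $\mathbf b$; numbers $r,E>0$; an integer $T\ge3$; a finite set $\mathcal U$ of unit vectors.

**Initialize:** $\mathbf p:=\mathbf b$, $\zeta:=r/T$, and $\psi(\mathbf x):=\hat f(\mathbf x)-E\|\mathbf x-\mathbf b\|^2/r^2$.

**Repeat:**

1. If $\hat f(\mathbf p)\ge\hat f(\mathbf b)+E$, report a *rise* and return $\mathbf p$.
2. Evaluate $\hat f(\mathbf p+\zeta\mathbf u)$ for all $\mathbf u\in\mathcal U$.
3. If some $\mathbf u$ satisfies $\psi(\mathbf p+\zeta\mathbf u)\ge\psi(\mathbf p)+E/T^2$, replace $\mathbf p$ by $\mathbf p+\zeta\mathbf u$ for the first such $\mathbf u$. Otherwise report a *touch* and return $\mathbf p$ and $\mathbf g:=2E(\mathbf p-\mathbf b)/r^2$.

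---

**Lemma 1 (Approximator Quality)** *Let $f$ be convex on a convex set containing $\mathcal B(\mathbf b;2r)$, and let $\delta\le E/T^2$. Algorithm 1 stops after at most $1+T^2|\mathcal U|$ calls, all in $\mathcal B(\mathbf b;2r)$. The returned point satisfies $\hat f(\mathbf p)\ge\hat f(\mathbf b)$. Moreover:*

*(i) After a rise, $\|\mathbf p-\mathbf b\|\le2r$ and $f(\mathbf p)-f(\mathbf b)>E/2$.*

*(ii) After a touch, $\|\mathbf p-\mathbf b\|<r$, and every subgradient $\mathbf s\in\partial f(\mathbf p)$ satisfies*

$$\langle\mathbf s-\mathbf g,\mathbf u\rangle\le\frac{4E}{Tr}\qquad\text{for all }\mathbf u\in\mathcal U.\tag{2}$$

*Proof* Each move increases $\psi$ by at least $E/T^2$. After $j$ moves we therefore have

$$\hat f(\mathbf p)-\hat f(\mathbf b)\ge\frac{E\|\mathbf p-\mathbf b\|^2}{r^2}+\frac{jE}{T^2}\ge0 .$$

Whenever Step 2 is reached, the left side is below $E$, so $\|\mathbf p-\mathbf b\|<r$ and $j<T^2$. This gives the number and the location of the calls.

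After a rise, $f(\mathbf p)-f(\mathbf b)\ge E-2\delta\ge7E/9$, which proves (i).

After a touch, the test in Step 3 has failed for every $\mathbf u\in\mathcal U$. Hence

$$\begin{aligned}\zeta\langle\mathbf s,\mathbf u\rangle&\le f(\mathbf p+\zeta\mathbf u)-f(\mathbf p)\\&\le2\delta+\frac E{T^2}+\frac E{r^2}\left(2\zeta\langle\mathbf p-\mathbf b,\mathbf u\rangle+\zeta^2\right)\le\zeta\langle\mathbf g,\mathbf u\rangle+\frac{4E}{T^2}.\end{aligned}$$

Dividing by $\zeta=r/T$ gives (2). □

## 4 The Ascent-and-Cut Method (ACM)

A convex body $\mathcal K$ is in *John position* if the ellipsoid of largest volume inside it is $\mathcal B:=\mathcal B(\mathbf 0;1)$. Every convex body can be put in this position by an affine change of coordinates.

John's theorem [10] (see also [2]) states that such a body has unit vectors $\mathbf u_1,\dots,\mathbf u_m$ on its boundary, with $m\le d(d+3)/2$, and weights $c_i>0$ such that

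$$\sum_ic_i\mathbf u_i=\mathbf 0,\qquad\sum_ic_i\mathbf u_i\mathbf u_i^T=I.\tag{3}$$

Taking traces gives $\sum_ic_i=d$. A hyperplane supporting $\mathcal K$ at $\mathbf u_i$ also supports $\mathcal B$, so $\langle\mathbf x,\mathbf u_i\rangle\le1$ on $\mathcal K$. For the same reason, if $\mathcal K$ is a polytope then $m$ is at most its number of facets.

---

**Algorithm 2** ACM

**Inputs:** a convex body $\mathcal K_0$; a bound $V$ on $\max_{\mathcal K_0}f-\min_{\mathcal K_0}f$; an accuracy $\epsilon\in(0,V]$.

**Initialize:** $E:=\epsilon/4$, $T:=400d$, and $M:=\lfloor100d\log(V/E)\rfloor+1$.

**For** $k=0,\dots,M-1$:

1. Choose coordinates in which $\mathcal K_k$ is in John position, and record their origin as $\mathbf x_k$. Let $\mathcal U$ be the set of vectors in (3).
2. In these coordinates put $\mathbf b_0:=\mathbf 0$. For $j=0,1,\dots$, run Algorithm 1 with base point $\mathbf b_j$ and radius $r_j:=2^{-j-4}$. After a rise, let $\mathbf b_{j+1}$ be the returned point and continue. After a touch, keep $\mathbf g$ and go to Step 3.
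3. In the same coordinates set $\mathcal K_{k+1}:=\{\mathbf x\in\mathcal K_k:\langle\mathbf g,\mathbf x\rangle\le\|\mathbf g\|/2\}$.

**Return** the point among $\mathbf x_0,\dots,\mathbf x_{M-1}$ with the smallest value of $\hat f$.

---

Two lemmas precede the main results. The first is geometric. The second shows that the cut in Step 3 keeps every point that is substantially better than $\mathbf x_k$.

**Lemma 2** *Let $\mathcal K$ be in John position.*

*(i) Every $\mathbf x\in\mathcal K$ can be written as $-\sum_i\theta_i\mathbf u_i$ with $\theta_i\ge0$ and $\sum_i\theta_i=d$.*

*(ii) For every unit vector $\mathbf y$, each ellipsoid inside $\{\mathbf x\in\mathcal K:\langle\mathbf y,\mathbf x\rangle\le1/2\}$ has volume at most $e^{-1/100}\operatorname{vol}\mathcal B$.*

*Proof* For (i), take $\theta_i:=c_i(1-\langle\mathbf x,\mathbf u_i\rangle)$ and use (3).

For (ii), write the ellipsoid as $\mathbf z+A\mathcal B$, where $A$ is symmetric with eigenvalues $a_j>0$. Suppose that $\omega:=-\log\det A<1/100$. Put

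$$\beta_i:=\langle\mathbf u_i,(I-A)\mathbf u_i\rangle,\qquad w_i:=\beta_i-\langle\mathbf z,\mathbf u_i\rangle.$$

Since $\mathbf z+A\mathbf u_i\in\mathcal K$, we have $w_i\ge0$. By (3), $\sum_ic_iw_i=d-\operatorname{tr}A$. Therefore

$$\omega=\sum_ic_iw_i+\sum_j(a_j-1-\log a_j),$$

and every term on the right is nonnegative. In particular $a_j<2$ for all $j$. On $(0,2]$ we have $a-1-\log a\ge(a-1)^2/4$. It follows that $\sum_ic_iw_i<0.01$ and that the Frobenius norm satisfies $\|I-A\|_F<0.2$.

By (3) and the Cauchy–Schwarz inequality,

$$\Big\|\sum_ic_i\beta_i\mathbf u_i\Big\|^2\le\sum_ic_i\beta_i^2\le\sum_ic_i\|(I-A)\mathbf u_i\|^2=\|I-A\|_F^2 .$$

Also $\mathbf z=\sum_ic_i(\beta_i-w_i)\mathbf u_i$, so $\|\mathbf z\|<0.21$. The point $\mathbf z+A\mathbf y$ of the ellipsoid then satisfies $\langle\mathbf y,\mathbf z+A\mathbf y\rangle>1-0.2-0.21>1/2$, a contradiction. □

**Lemma 3** *Let $f$ be convex on $\mathcal K_0$ and let $\delta\le E/T^2$. Step 2 of ACM runs Algorithm 1 at most $2+\log_2(V/E)$ times, and all its calls lie in $\mathcal K_k$. In the coordinates of Step 1, the resulting vector $\mathbf g$ satisfies*

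$$\langle\mathbf g,\mathbf x\rangle<\|\mathbf g\|/2\qquad\text{for all }\mathbf x\in\mathcal K_k\text{ with }f(\mathbf x)\le f(\mathbf 0)-2E.\tag{4}$$

*Proof* Affine changes of coordinates preserve convexity, the bound $V$, and the tolerance. Since $\sum_j2r_j=1/4$, Lemma 1 shows that all calls lie in $\mathcal B(\mathbf 0;1/4)$. Subgradients at points of this ball have norm at most $4V/3$, because $\mathcal B\subset\mathcal K_k$.

A rise at stage $j$ therefore implies $E/2<(4V/3)\,2r_j$, that is, $2^j<V/(3E)$. This bounds the number of stages.

Let the touch occur at stage $j$ and point $\mathbf p$. Fix $\mathbf s\in\partial f(\mathbf p)$ and put

$$\Delta:=\frac{4dE}{Tr_j}=\frac{E}{100r_j}.$$

Inequality (2) and Lemma 2(i) give $\langle\mathbf g-\mathbf s,\mathbf x\rangle\le\Delta$ for all $\mathbf x\in\mathcal K_k$. Since $\mathcal B\subset\mathcal K_k$, this also gives $\|\mathbf g-\mathbf s\|\le\Delta$.

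We have $\hat f(\mathbf p)\ge\hat f(\mathbf 0)$, so $f(\mathbf p)\ge f(\mathbf 0)-E$. For $\mathbf x$ as in (4), the subgradient inequality yields $\langle\mathbf s,\mathbf x-\mathbf p\rangle\le-E$. Hence

$$\langle\mathbf g,\mathbf x\rangle\le\tfrac14\|\mathbf s\|-E+\Delta,\qquad\tfrac12\|\mathbf g\|\ge\tfrac12\|\mathbf s\|-\tfrac12\Delta .$$

It remains to show that

$$\tfrac32\Delta<\tfrac14\|\mathbf s\|+E.\tag{5}$$

If $j=0$, then $\Delta=0.16E$ and (5) holds.

If $j\ge1$, the preceding stage ended in a rise, so $\hat f(\mathbf p)\ge\hat f(\mathbf b_j)\ge\hat f(\mathbf b_{j-1})+E$. Thus $f(\mathbf p)-f(\mathbf b_{j-1})>E/2$, while $\|\mathbf p-\mathbf b_{j-1}\|\le r_j+2r_{j-1}=5r_j$. Convexity gives $\|\mathbf s\|\ge E/(10r_j)=10\Delta$, and (5) holds again. □

### 4.1 Noise Tolerance of ACM on Arbitrary Convex Functions

The tolerance required by the next theorem does not depend on smoothness, on conditioning, or on the shape of the domain.

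**Theorem 1 (ACM)** *Let $f$ be continuous and convex on a known convex body $\mathcal K_0\subset\mathbb R^d$, with $\max_{\mathcal K_0}f-\min_{\mathcal K_0}f\le V$. Let $0<\epsilon\le V$ and $\ell:=\log(4V/\epsilon)$. Suppose that*

$$\delta\le\frac{\epsilon}{640000\,d^2}.$$

*Then the following assertions hold.*

1. *ACM calls the oracle only in $\mathcal K_0$, and its output $\mathbf x$ satisfies $f(\mathbf x)-\min_{\mathcal K_0}f\le\epsilon$.*
2. *ACM makes $\mathcal O(d^5\ell^2)$ calls. If $\mathcal K_0$ is a cube, it makes $\mathcal O(d^4\ell^3)$ calls.*

*Proof* The condition on $\delta$ is exactly $\delta\le E/T^2$. Let $\mathbf x^*$ minimize $f$ on $\mathcal K_0$, and put

$$\mathcal T:=\mathbf x^*+\frac EV(\mathcal K_0-\mathbf x^*).$$

By convexity, $f\le f(\mathbf x^*)+E$ on $\mathcal T$.

Suppose that $f(\mathbf x_k)>f(\mathbf x^*)+3E$ for every $k<M$. Then (4) shows inductively that $\mathcal T\subset\mathcal K_k$ for all $k\le M$. Since (4) is strict, it also shows that $\mathbf g\ne\mathbf 0$ in every iteration.

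Let $v(\mathcal K)$ denote the largest volume of an ellipsoid inside $\mathcal K$. Lemma 2(ii) gives

$$(E/V)^d\,v(\mathcal K_0)=v(\mathcal T)\le v(\mathcal K_M)\le e^{-M/100}v(\mathcal K_0).$$

This contradicts $M>100d\log(V/E)$. Thus some $\mathbf x_k$ has optimality gap at most $3E$. The returned point has gap at most $3E+2\delta\le\epsilon$, which proves the first assertion.

There are $\mathcal O(d\ell)$ iterations. Each has $\mathcal O(\ell)$ stages, and each stage makes $\mathcal O(d^2|\mathcal U|)$ calls. In general $|\mathcal U|=\mathcal O(d^2)$. For a cube, $\mathcal K_k$ has at most $2d+M=\mathcal O(d\ell)$ facets. This proves the second assertion. □

### 4.2 Noise Tolerance when $f\in\mathcal F_G^{0,0}$, $\mathcal F_L^{1,1}$, or $\mathcal S_{\lambda,L}^{1,1}$

When $\chi<d$, more error can be tolerated. Put $V:=2\sqrt d\,GR$ for the Lipschitz class and $V:=2dLR^2$ for the two smooth classes. In each case $V$ bounds $f-f^*$ on the cube $[-R,R]^d$. As before, $\ell:=\log(4V/\epsilon)$.

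**Theorem 2 (Sufficient Accuracy)** *For each of the three classes, if $\chi\ge1$, a deterministic method solves the class to accuracy $\epsilon$ with $\mathcal O(d^4\ell^3)$ calls. The calls may use any fixed effort whose tolerance is at most $10^{-6}\delta^*$.*

*Proof* Put $\delta:=10^{-6}\delta^*$. If $\chi\ge d$, apply Theorem 1 to the cube $[-R,R]^d$. Assume from now on that $\chi<d$, so that $\delta=10^{-6}\epsilon/(d\chi)$. Let $\Pi$ denote projection onto $\mathcal B(\mathbf 0;R)$.

*Lipschitz functions.* At a point $\mathbf b\in\mathcal B(\mathbf 0;R)$, run Algorithm 1 with

$$E:=\epsilon/2,\qquad r:=\epsilon/(8G),\qquad T:=\lceil128\sqrt{d\chi}\,\rceil,$$

and with $\mathcal U$ the $2d$ signed coordinate vectors. Then $\delta\le E/T^2$. A rise is impossible because $2rG=E/2$. After the touch we have $\|\mathbf g\|\le2E/r=8G$, and (2) gives

$$\|\mathbf s-\mathbf g\|\le\frac{16G\sqrt d}{T}\le\frac{\epsilon}{8R}.$$

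Consequently

$$\begin{aligned}f(\mathbf b)-f^*&\le2\delta+\langle\mathbf s,\mathbf p-\mathbf x^*\rangle\\&\le2\delta+Gr+\frac\epsilon4+\langle\mathbf g,\mathbf b-\mathbf x^*\rangle\le\frac\epsilon2+\langle\mathbf g,\mathbf b-\mathbf x^*\rangle.\end{aligned}\tag{6}$$

Let $M:=\lceil256\chi\rceil$ and $\beta:=R/(8G\sqrt M)$. Starting from $\mathbf x_0:=\mathbf 0$, iterate $\mathbf x_{k+1}:=\Pi(\mathbf x_k-\beta\mathbf g_k)$, where $\mathbf g_k$ is obtained with base point $\mathbf x_k$. Expanding $\|\mathbf x_{k+1}-\mathbf x^*\|^2$ and summing gives

$$\frac1M\sum_{k<M}\langle\mathbf g_k,\mathbf x_k-\mathbf x^*\rangle\le\frac{R^2}{2\beta M}+32\beta G^2=\frac{8GR}{\sqrt M}\le\frac\epsilon2 .$$

By (6), the average of $\mathbf x_0,\dots,\mathbf x_{M-1}$ has gap at most $\epsilon$. The number of calls is $\mathcal O(MT^2d)=\mathcal O(d^2\chi^2)=\mathcal O(d^4)$.

*Smooth functions.* Here standard finite-difference descent suffices. Forward differences with spacing $\zeta:=2\sqrt{\delta/L}$ have error at most $L\zeta/2+2\delta/\zeta$ in each coordinate. Thus $d+1$ calls give a vector $\mathbf g_k$ with

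$$\|\mathbf g_k-\nabla f(\mathbf x_k)\|\le\Delta:=2\sqrt{dL\delta}.$$

Start from $\mathbf x_0:=\mathbf 0$. If $\chi=LR^2/\epsilon$, use $\mathbf x_{k+1}:=\Pi(\mathbf x_k-\mathbf g_k/L)$. Smoothness, convexity, and the projection inequality give

$$f(\mathbf x_{k+1})-f^*\le\frac L2\left(\|\mathbf x_k-\mathbf x^*\|^2-\|\mathbf x_{k+1}-\mathbf x^*\|^2\right)+2R\Delta .$$

Since $2R\Delta\le\epsilon/2$, the average of $\mathbf x_1,\dots,\mathbf x_{\lceil\chi\rceil}$ has gap at most $\epsilon$.

If $\chi=L/\lambda$, use $\mathbf x_{k+1}:=\mathbf x_k-\mathbf g_k/L$. Smoothness and the inequality $\|\nabla f\|^2\ge2\lambda(f-f^*)$ give

$$f(\mathbf x_{k+1})-f^*\le\left(1-\frac1\chi\right)\left(f(\mathbf x_k)-f^*\right)+\frac{\Delta^2}{2L}.$$

After $\lceil\chi\log(LR^2/\epsilon)\rceil$ steps the gap is at most $\epsilon/2+2d\chi\delta\le\epsilon$. Both variants make $\mathcal O(d\chi\ell)$ calls. □

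## 5 Lower Bounds for Deterministic Methods

Fix one of the three classes and an integer $N\ge1$. Define

$$D:=\frac d{\log(N+2)},\qquad\delta_0:=\frac{2^{14}\,\epsilon}{D\min\{D,\chi\}},\tag{7}$$

and assume that

$$\min\{D,\chi\}\ge512.\tag{8}$$

Then $\epsilon/d^2\le\delta_0\le\epsilon/16$ and $\delta_0\le2^{14}\log^2(N+2)\,\delta^*$.

We choose a *reference function* $\Phi$ in the class, with $\Phi\ge0$ and $\Phi(\mathbf 0)=0$. For $\mathcal F_G^{0,0}$, put $a:=G^2/(64\epsilon)$, $\rho:=32\epsilon/G$, and

$$\Phi(\mathbf x):=\begin{cases}\frac a2\|\mathbf x\|^2,&\|\mathbf x\|\le2\rho,\\[2pt]2a\rho\|\mathbf x\|-2a\rho^2,&\|\mathbf x\|>2\rho.\end{cases}$$

For the smooth classes, put $a:=L/4$ and $\Phi(\mathbf x):=\frac{a+\lambda}2\|\mathbf x\|^2$, with $\lambda:=0$ for $\mathcal F_L^{1,1}$.

The next lemma shows that approximate values of $\Phi$ cannot certify its minimum. The idea is to tilt the tangent planes at the called points in a common direction. That direction is nearly orthogonal to all differences of accurately evaluated points, so the curvature of $\Phi$ hides the tilt.

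**Lemma 4 (Hidden Descent)** *Assume (8). Let $\mathcal P\subset\mathbb R^d$ be a finite set containing $\mathbf 0$, with labels $\theta_{\mathbf p}\in\{0,\delta_0,d\epsilon\}$ and $\theta_{\mathbf 0}=0$. Suppose that at most $d/2$ points have label $0$, and that at most $N+2$ points have label at most $\delta_0$. Then the class contains a function $f$ such that*

$$|f(\mathbf p)-\Phi(\mathbf p)|\le\theta_{\mathbf p}\quad\text{for all }\mathbf p\in\mathcal P,\qquad f^*\le-\tfrac32\epsilon.$$

*Proof* *The direction.* Put $\eta^2:=8/D$. For $\mathbf p,\mathbf q\in\mathcal P$, let $\eta_{\mathbf{pq}}$ be $0$, $\eta$, or $1$ according as $\max\{\theta_{\mathbf p},\theta_{\mathbf q}\}$ is $0$, $\delta_0$, or $d\epsilon$. We claim that some unit vector $\mathbf v$ satisfies

$$|\langle\mathbf v,\mathbf p-\mathbf q\rangle|\le\eta_{\mathbf{pq}}\|\mathbf p-\mathbf q\|\qquad\text{for all }\mathbf p,\mathbf q\in\mathcal P.\tag{9}$$

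The orthogonal complement of the points with label $0$ has dimension $d'\ge d/2$. Draw $\mathbf v$ uniformly from its unit sphere. For any fixed $\mathbf y$, the spherical cap bound [2, Lemma 2.2] gives

$$\mathbb P\{|\langle\mathbf v,\mathbf y\rangle|>\eta\|\mathbf y\|\}\le2e^{-d'\eta^2/2}\le2(N+2)^{-2}.$$

Fewer than $(N+2)^2/2$ pairs of distinct points have $\eta_{\mathbf{pq}}=\eta$, and (9) is automatic for all other pairs. A union bound proves the claim.

*The parameters.* Set

$$\tau:=\frac{\min\{D,\chi\}}{128}\ge4,\qquad r:=\sqrt{\frac{\tau\epsilon}a},\qquad\nu:=\frac{4\epsilon}r .$$

The tilt will have size $\nu$, and the hidden low point will be $r\mathbf v$. We have

$$\nu\le ar,\qquad\frac{\nu^2}a=\frac{16\epsilon}\tau\le4\epsilon,\qquad\frac{\eta^2\nu^2}a=\delta_0,\qquad\tau\eta^2\le\frac1{16},\qquad3\tau\le d.$$

Checking the three possible values of $\eta_{\mathbf{pq}}$ now gives

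$$\eta_{\mathbf{pq}}^2\,\nu^2/a\le\max\{\theta_{\mathbf p},\theta_{\mathbf q}\},\tag{10}$$

$$3\eta_{\mathbf{p0}}^2\,ar^2\le\epsilon+\theta_{\mathbf p}.\tag{11}$$

In every class, the inequality $\tau\le\chi/128$ implies $r\le R$.

*The smooth classes.* For $\mathbf p\in\mathcal P$ put

$$\mathbf g_{\mathbf p}:=a\mathbf p-\nu\mathbf v,\qquad l_{\mathbf p}(\mathbf x):=\frac a2\|\mathbf p\|^2-\theta_{\mathbf p}+\langle\mathbf g_{\mathbf p},\mathbf x-\mathbf p\rangle .$$

Add one more index $\star$, with $\mathbf g_\star:=\mathbf 0$ and $l_\star:=-2\epsilon$. For a probability vector $w$ on $\mathcal P\cup\{\star\}$, write $\bar{\mathbf g}_w:=\sum_iw_i\mathbf g_i$. Define

$$h(\mathbf x):=\max_w\sum_iw_i\left(l_i(\mathbf x)+\frac{\|\mathbf g_i-\bar{\mathbf g}_w\|^2}{4a}\right).$$

For suitable constants $\kappa_i$, the expression being maximized equals

$$\langle\bar{\mathbf g}_w,\mathbf x\rangle-\frac{\|\bar{\mathbf g}_w\|^2}{4a}-\sum_iw_i\kappa_i .$$

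Hence $h$ is the conjugate of $\mathbf y\mapsto\|\mathbf y\|^2/(4a)+\min\{\sum_iw_i\kappa_i:\bar{\mathbf g}_w=\mathbf y\}$. That function is closed, proper, and $1/(2a)$-strongly convex. So $h$ is convex and has a $2a$-Lipschitz gradient.

A mean minimizes the weighted sum of squared distances. Therefore, for every $\mathbf y$,

$$\max_il_i(\mathbf x)\le h(\mathbf x)\le\max_i\left(l_i(\mathbf x)+\frac{\|\mathbf g_i-\mathbf y\|^2}{4a}\right).\tag{12}$$

First apply (12) with $\mathbf x=\mathbf q\in\mathcal P$ and $\mathbf y=\mathbf g_{\mathbf q}$. The left side is at least $\frac a2\|\mathbf q\|^2-\theta_{\mathbf q}$. On the right, the term $i=\star$ is at most

$$-2\epsilon+\frac a2\|\mathbf q\|^2+\frac{\nu^2}{2a}\le\frac a2\|\mathbf q\|^2.$$

The term $i=\mathbf p$ equals

$$\frac a2\|\mathbf q\|^2-\theta_{\mathbf p}-\frac a4\|\mathbf q-\mathbf p\|^2-\nu\langle\mathbf v,\mathbf q-\mathbf p\rangle .$$

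By (9), it is at most $\frac a2\|\mathbf q\|^2-\theta_{\mathbf p}+\eta_{\mathbf{pq}}^2\nu^2/a$. Using (10), we conclude that

$$\left|h(\mathbf q)-\tfrac a2\|\mathbf q\|^2\right|\le\theta_{\mathbf q}.\tag{13}$$

Next apply (12) with $\mathbf x=r\mathbf v$ and $\mathbf y=\mathbf 0$. The term $i=\mathbf p$ on the right equals

$$-\theta_{\mathbf p}-\frac a4\|\mathbf p\|^2+\left(ar+\frac\nu2\right)\langle\mathbf v,\mathbf p\rangle+\frac{\nu^2}{4a}-4\epsilon .$$

By (9), it is at most $-\theta_{\mathbf p}+\frac94\eta_{\mathbf{p0}}^2ar^2-3\epsilon$. By (11), this is at most $-2\epsilon$. The term $i=\star$ equals $-2\epsilon$. Thus $h(r\mathbf v)=-2\epsilon=\min h$.

Put $f:=h+\frac\lambda2\|\cdot\|^2$. By (8), $2a+\lambda\le L$, so $f$ has the required smoothness and strong convexity. Since $f(\mathbf x)\ge f(r\mathbf v)$ whenever $\|\mathbf x\|\ge r$, the function $f$ has a minimizer in $\mathcal B(\mathbf 0;r)$. Also $\lambda r^2=4\tau\lambda\epsilon/L\le\epsilon/32$, so $f^*\le-\frac32\epsilon$. Together with (13), this proves the lemma for the smooth classes.

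*The Lipschitz class.* Here $a\rho=G/2$, $a\rho^2=16\epsilon$, and $\nu\le2\sqrt{a\epsilon}=a\rho/2$. Let $\nu_{\mathbf p}:=\nu$ if $\|\mathbf p\|\le\rho$, and $\nu_{\mathbf p}:=0$ otherwise. Define

$$l_{\mathbf p}(\mathbf x):=\Phi(\mathbf p)-\theta_{\mathbf p}+\langle\nabla\Phi(\mathbf p)-\nu_{\mathbf p}\mathbf v,\mathbf x-\mathbf p\rangle,\qquad f:=\max\Big\{-2\epsilon,\ \max_{\mathbf p\in\mathcal P}l_{\mathbf p}\Big\}.$$

Every slope has norm at most $G$, so $f$ is convex and $G$-Lipschitz.

Let $\mathbf q\in\mathcal P$. Clearly $f(\mathbf q)\ge\Phi(\mathbf q)-\theta_{\mathbf q}$. The constant piece and the untilted pieces lie below $\Phi$. For a tilted piece put $t:=\|\mathbf q-\mathbf p\|$. The function $\Phi$ is convex, and it is quadratic on $\mathcal B(\mathbf p;\rho)$. Hence

$$\Phi(\mathbf q)-\Phi(\mathbf p)-\langle\nabla\Phi(\mathbf p),\mathbf q-\mathbf p\rangle\ge\frac a2\,t\min\{t,\rho\}.$$

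Using (9), the bound $\nu\le a\rho/2$, and (10), we obtain

$$l_{\mathbf p}(\mathbf q)-\Phi(\mathbf q)\le-\theta_{\mathbf p}+\nu\eta_{\mathbf{pq}}t-\frac a2t\min\{t,\rho\}\le-\theta_{\mathbf p}+\frac{\eta_{\mathbf{pq}}^2\nu^2}{2a}\le\theta_{\mathbf q}.$$

So $|f(\mathbf q)-\Phi(\mathbf q)|\le\theta_{\mathbf q}$.

It remains to evaluate $f(r\mathbf v)$. Now put $t:=\|\nabla\Phi(\mathbf p)\|/a$. The vector $\nabla\Phi(\mathbf p)$ is a nonnegative multiple of $\mathbf p$, and $\Phi(\mathbf p)-\langle\nabla\Phi(\mathbf p),\mathbf p\rangle=-at^2/2$. For a tilted piece we have $t=\|\mathbf p\|$, and

$$l_{\mathbf p}(r\mathbf v)\le-\theta_{\mathbf p}-\frac a2t^2+(ar+\nu)\eta_{\mathbf{p0}}t-4\epsilon\le-\theta_{\mathbf p}+2\eta_{\mathbf{p0}}^2ar^2-4\epsilon.$$

For an untilted piece we have $t\ge\rho$, and

$$l_{\mathbf p}(r\mathbf v)\le-\theta_{\mathbf p}-\frac a2t^2+ar\eta_{\mathbf{p0}}t\le-\theta_{\mathbf p}+\eta_{\mathbf{p0}}^2ar^2-\frac a4\rho^2 .$$

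By (11), both bounds are at most $-3\epsilon$. Therefore $r\mathbf v$ minimizes $f$, and $f^*=-2\epsilon$. □

### 5.1 The Necessary Accuracy

**Theorem 3 (Necessary Accuracy)** *Assume (8), and let a deterministic method solve the class to accuracy $\epsilon$. When it is run on $\Phi$ with error-free replies, at least one of the following holds.*

1. *It makes more than $N$ calls with tolerance below $d\epsilon$.*
2. *It makes more than $d/4$ calls with tolerance below $\delta_0$.*

*In particular, the second assertion holds for every such method that makes at most $N$ calls.*

*Proof* The run is finite because $\Phi$ belongs to the class. Suppose that both assertions fail. Let $\mathcal P$ consist of the origin, the output $\bar{\mathbf x}$, and the called points. Assign labels as follows.

- Give label $0$ to the origin and to each point called with tolerance below $\delta_0$.
- Among the remaining points, give label $\delta_0$ to $\bar{\mathbf x}$ and to each point called with tolerance below $d\epsilon$.
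- Give label $d\epsilon$ to all other points.

At most $d/4+1\le d/2$ points have label $0$, and at most $N+2$ have label at most $\delta_0$. Let $f$ be the function from Lemma 4.

Every call at $\mathbf p$ has tolerance at least $\theta_{\mathbf p}$. Consider the oracle that returns $\Phi(\mathbf p)$ at the pairs $(n,\mathbf p)$ of this run, and exact values of $f$ at all other pairs. It obeys (FE) for $f$. With this oracle the method repeats the same run and outputs $\bar{\mathbf x}$. However,

$$f(\bar{\mathbf x})-f^*\ge\Phi(\bar{\mathbf x})-\delta_0+\tfrac32\epsilon>\epsilon,$$

which is a contradiction. □

The hard function is built after all called points are known. This is why the argument does not apply to general randomized methods. It does apply to methods that use little randomness.

**Corollary 1 (Few Random Bits)** *Suppose a method uses at most $b$ random bits and makes at most $N_0$ calls. Put $N:=2^b(N_0+1)$, and assume (8). If every call has tolerance at least $\delta_0$, then there is an instance on which the output has gap above $\epsilon$ for every value of the bits.*

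*In particular, suppose $\chi\ge d\ge16$ and all tolerances are at least $\epsilon/d$. A method that succeeds with positive probability on every instance must have $b+\log(N_0+2)=\Omega(\sqrt d)$.*

*Proof* Run the method on $\Phi$ once for each value of the bits. Give label $\delta_0$ to all called points and outputs other than the origin. Then apply Lemma 4 as in the proof of Theorem 3.

For the last assertion, note that $D\ge128\sqrt d$ would imply both (8) and $\delta_0\le\epsilon/d$. Hence $\log(N+2)>\sqrt d/128$. □

The lower bound also covers the gradient-norm criterion used in [9].

**Corollary 2 (Small Gradients)** *Let $D\ge512$ and $0<\gamma\le LR/400$. Suppose a deterministic method makes at most $N$ calls, and returns a point with $\|\nabla f\|\le\gamma$ for every $f\in\mathcal S^{1,1}_{L/512,L}$ and every oracle obeying (FE). Then on some instance it makes more than $d/4$ calls with tolerance below*

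$$2^{13}\log(N+2)\,\frac{\gamma^2}{dL}.$$

*Proof* By strong convexity, the method solves the class to accuracy $\epsilon:=256\gamma^2/L$. For this accuracy $\chi=512$ and $\delta_0=32\epsilon/D$. Apply Theorem 3. □

Forward differences have error $\gamma$ at tolerance $\gamma^2/(4dL)$. Corollary 2 shows that no deterministic method with polynomially many calls relaxes this requirement by more than a logarithmic factor, even on well-conditioned problems.

### 5.2 Work Complexity

Let $W^*$ be the least worst-case work among deterministic methods that solve the class to accuracy $\epsilon$. These methods may make any number of calls and may choose their efforts adaptively.

**Theorem 4 (Work Complexity)** *There are positive constants $c_\alpha$, $C_\alpha$, and $d_\alpha$, depending only on $\alpha$, with the following property. For each of the three classes, if $d\ge d_\alpha$, $\chi\ge512$, and $\delta^*\le\sigma$, then*

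$$c_\alpha\,\frac{d}{(\log d)^{2/\alpha}}\left(\frac\sigma{\delta^*}\right)^{1/\alpha}\ \le\ W^*\ \le\ C_\alpha\,d^4\ell^3\left(\frac\sigma{\delta^*}\right)^{1/\alpha}.$$

*Proof* The upper bound follows from Theorem 2 with effort $\lceil(10^6\sigma/\delta^*)^{1/\alpha}\rceil$.

For the lower bound, take $N:=\lceil d^{1+3/\alpha}\rceil$. Condition (8) holds once $d$ is large in terms of $\alpha$. A call with tolerance below $t$ has effort above $(\sigma/t)^{1/\alpha}$.

If the first assertion of Theorem 3 holds, the work is at least

$$N\left(\frac\sigma{d\epsilon}\right)^{1/\alpha}\ge d\left(\frac{\sigma d^2}\epsilon\right)^{1/\alpha}\ge d\left(\frac\sigma{\delta_0}\right)^{1/\alpha}.$$

If the second holds, the work is at least $\frac d4(\sigma/\delta_0)^{1/\alpha}$. The result follows from $\delta_0\le2^{14}\log^2(N+2)\,\delta^*$. □

## 6 Concluding Remarks

Up to logarithmic factors, and under the conditions of Theorems 2 and 3, a deterministic method making polynomially many calls can tolerate error $\epsilon/(d\min\{d,\chi\})$ and no more. Three further remarks are in order.

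1. On Lipschitz problems with $\chi\ge d$, the peak effort per call is about $(\sigma d^2/\epsilon)^{1/\alpha}$ for such methods. For the randomized methods of [4, 17] it is about $(\sigma d/\epsilon)^{1/\alpha}$. Deterministic nodes can replace random ones in the integration variable. In the worst case, no deterministic design of polynomial size can replace random search directions in the decision variable without this loss.

2. Theorem 4 does not determine the total work. It fixes the factor that is raised to the power $1/\alpha$, but its bounds differ by $d^3$ and logarithms. We do not know the least number of calls needed at the threshold. We have also not analyzed the arithmetic cost of computing the ellipsoids in ACM.

3. The lower bounds use only (FE). Further structure in the approximator, such as convexity, can remove the obstruction. It would be useful to know which weaker forms of structure are enough.
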